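\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title{Risk Minimization through a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the replica formulas of Ciliberti and M\'ezard
for portfolio optimization under absolute deviation and expected shortfall.
The proof covers the optimal cost, the noise sensitivity and the phase
transition, with time-dependent volatility. It rests on an identity, exact at
every finite size, between the optimal portfolio and the projection of a
single Gaussian vector on a polytope. The identity comes from completing a
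square, and the replica formulas then follow from the law of large numbers.
\end{abstract}

\maketitle

\section{Introduction}

Since Markowitz~\cite{marko}, choosing a portfolio has meant minimizing a
measure of risk. In practice the risk of a portfolio of $N$ assets is
estimated from $T$ observations, and $T$ is seldom much larger than $N$.
Kondor, Pafka and Nagy~\cite{KPN} observed that the error on the optimal
portfolio diverges at a critical value of $N/T$. Ciliberti and
M\'ezard~\cite{CM}, extending ref.~\onlinecite{CKM}, used the replica method
to compute the optimal cost and the critical ratio for the absolute deviation
(AD), and for the expected shortfall (ES) with a given sequence of
volatilities. These formulas are their main result. The derivation assumes
self-averaging, replica symmetry and a continuation in the number of replicas.

Rigorous methods are now available. At constant volatility the AD problem is a
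least absolute deviation regression. The simplest treatment of it that we know
is that of Thrampoulidis, Abbasi and Hassibi~\cite{TAH}, whose limiting
equations were shown to be solvable in ref.~\onlinecite{BK}. It starts from
Gordon's comparison inequality~\cite{gordon}, which convex duality makes
two-sided~\cite{stojnic}. One restricts to compact sets, proves the
convergence of an auxiliary min-max problem, and compares again to locate the
minimizer. The same route is the natural one for ES, although we know of no
written proof with varying volatility. Feasibility thresholds can also be
obtained from the conic kinematic formula and the concentration of intrinsic
volumes~\cite{ALMT}. For smooth losses there are proofs by leaving one
observation out~\cite{EK}, by message passing~\cite{DM} and by the Kac--Rice
formula~\cite{AMS}.

In this note we prove the formulas of ref.~\onlinecite{CM} without any of
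these tools, by computing the law of the optimum at finite $N$ and $T$. For AD
with unit volatility, the suitably normalized losses of the optimal portfolio
are distributed \emph{exactly} as a standard Gaussian vector soft-thresholded
at its $(N-1)$-th smallest absolute value. The proof uses linear programming
duality, the faces and normal cones of a polytope, elementary Gaussian
calculations and the weak law of large numbers.

Several ingredients are old. Summing over the possible optimal bases is how
Koenker and Bassett~\cite{KB} wrote the density of a regression quantile, and
how Affentranger and Schneider~\cite{AS} counted the faces of a projected
polytope. The tiling of space used below is the one behind Steiner's formula,
and the $\chi^2$ step is the classical computation of an inverse Wishart
entry. That residuals are \emph{asymptotically} described by Moreau's proximal
map~\cite{moreau} is known from refs.~\onlinecite{EKBBLY,EK,DM}. What we
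believe to be new is the exact identity~(\ref{eq:main}) and the proof built on
it.

Section~\ref{sect:general} fixes the notation and proves the identity.
Section~\ref{sect:AD} applies it to AD (Theorem~\ref{thm:AD}), and
section~\ref{sect:ES} to ES (Theorem~\ref{thm:ES}) and to the maximal loss.
Section~\ref{sect:conclu} discusses the scope of the argument.

\section{The general setting \label{sect:general}}

A portfolio is a vector $w\in\R^N$ with $\sum_i w_i=N$. The return of asset
$i$ at time $\tau$ is $-\sigma_\tau X_{\tau i}/\sqrt N$, where $X$ is a
$T\times N$ matrix of independent standard Gaussians and the volatilities
$\sigma_\tau>0$ are given. The loss at time $\tau$ is thus
$\sigma_\tau y_\tau$, with $y=Xw/\sqrt N$. Each of our risk measures has the
form
\[
  R(y)=\max_{p\in C}\ p\cdot y
\]
for a polytope $C\subset\R^T$ which depends on the volatilities. The optimal
cost and the noise sensitivity are
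\[
  e_N=\frac1N\inf_w R\big(Xw/\sqrt N\big),\qquad q_K=\frac{|w^*|}{\sqrt N},
\]
where $w^*$ is the optimal portfolio. We take $R$ to be a sum over $\tau$
rather than an average, as the final formulas of ref.~\onlinecite{CM} require.

All limits are in probability, under the following assumption:
\begin{quote}
$N\to\infty$, $T/N\to t\in(0,\infty)$, and the empirical law of
$\sigma_1,\dots,\sigma_T$ converges weakly to the law of a variable
$\sigma\in(0,\infty)$.
\end{quote}
No moment condition is needed. Random volatilities independent of $X$ are
handled by conditioning. Every stationary ergodic sequence satisfies the
assumption almost surely (a.s.), however strong its clustering. We write
w.h.p.\ for ``with probability tending to one'', $a^+=\max(a,0)$, and $\zeta$
for a standard Gaussian independent of $\sigma$, with density $\varphi$.

Until the end of this section we assume $2\le N\le\dim C$ and put $n=N-1$.

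\subsection{A random budget}

The law of $X$ is rotation invariant, so we may give the budget constraint a
random direction. Let $b$ be a standard Gaussian vector in $\R^N$, independent
of $X$, and let $Q=X^\top C$. By linear programming duality,
\[
  \mu:=\inf\{R(Xw):\ b\cdot w=1\}=\sup\{\nu:\ \nu b\in Q\}.
\]
Almost surely $X^\top$ has maximal rank on the linear spans of $F$ and of
$F-F$, for every face $F$ of $C$. Then $Q$ has dimension $N$, and each facet
of $Q$ is the image of exactly one $n$-dimensional face of $C$. Also, $b$
a.s.\ lies in the linear span of no face of $Q$ of dimension less than $n$.
Hence, if $\mu>0$, the point $\mu b$ is in the relative interior of a facet
$X^\top F$. We call $F$ the \emph{optimal face}. A minimizer $w$ is an outer
normal to $Q$ at $\mu b$, so it is unique. Put $y^*=Xw/|w|$. By rotation and
scaling, we may realize the original problem so that
\begin{equation}
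  e_N=\frac{\mu|b|}{N},\qquad\text{and}\qquad
  q_K=\frac{\mu|b|}{R(y^*)}\quad\text{if }\mu>0.
  \label{eq:dict}
\end{equation}

If $0\notin C$, the rank condition shows that no facet of $Q$ contains $0$. If
the line $\R b$ meets $Q$, it then meets it at a nonzero point, and the
symmetry $b\to-b$ gives
\begin{equation}
  \Prob(\mu>-\infty)\le 2\,\Prob(\mu>0).
  \label{eq:feas}
\end{equation}

\subsection{A problem without a matrix}

Let $h$ be a standard Gaussian vector in $\R^T$. For $\lambda>0$, let
$p(\lambda)$ be the point of $C$ nearest to $h/\lambda$, and let $d(\lambda)$
be the dimension of the smallest face containing it. Set
\[
  y(\lambda)=h-\lambda p(\lambda),\qquad
  \rho(\lambda)=R(y(\lambda))=p(\lambda)\cdot y(\lambda).
\]
The last equality holds because $y(\lambda)$ is an outer normal to $C$ at
$p(\lambda)$. It says that $p(\lambda)$ is a subgradient of $R$ at
$y(\lambda)$, so $y(\lambda)$ minimizes $\frac12|h-y|^2+\lambda R(y)$. Adding
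the minimality inequalities for two values of $\lambda$ shows that
\emph{$\rho$ is nonincreasing}.

Let $\cN_F$ be the normal cone of $C$ along a face $F$. The polyhedra
$F+\cN_F$ tile $\R^T$, and $d(\lambda)=\dim F$ when $h/\lambda$ is interior to
the tile of $F$. The walls between tiles are the sets $G+\cN_F$ with $G$ a
facet of $F$; such a wall separates the tiles of $G$ and $F$. Almost surely
the ray $\{h/\lambda\}$ is parallel to no wall. It also misses the faces of
tiles of codimension at least two, since each of them spans a proper subspace.
So $d$ moves by steps $\pm1$. It vanishes for small $\lambda$, because $h$ is
a.s.\ interior to the normal cone of a vertex. Let
\[
  \lambda_1<\lambda_2<\cdots
\]
be the finitely many values at which $d$ passes between $n-1$ and $n$. The
passage is upward for odd indices and downward for even ones.

\subsection{The identity}

\begin{proposition}
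For every bounded measurable $f$ and every $s\ge0$,
\begin{equation}
  \E\Big[f(y^*)\,e^{-s\mu^2/2};\ \mu>0\Big]
  =\E\sum_{j:\ \rho(\lambda_j)>0}(-1)^{j-1}f\big(y(\lambda_j)\big)\,
  e^{-\rho(\lambda_j)\left(\sqrt{\lambda_j^2+s}-\lambda_j\right)}.
  \label{eq:main}
\end{equation}
\end{proposition}

\begin{proof}
We compute the contribution of the event that a given $n$-dimensional face $F$
is optimal. Write its affine hull as $p_0+L$, where $L$ is a linear subspace
and $p_0\in L^\perp$. Split $X$ into its independent components $A:\R^N\to L$
and $X':\R^N\to L^\perp$.

\emph{Step 1: the candidate solution.} The kernel of $A$ is a line. Let $u$ be
its unit vector with $B:=b\cdot u>0$, and put $y=Xu=X'u$ and $r=p_0\cdot y$.
We solve $X^\top(p_0+\eta)=\nu b$ for $\eta\in L$ and $\nu\in\R$. The
components along $u$ and in $u^\perp$ read
\begin{equation}
  \nu=r/B,\qquad A^\top\eta=\big(\nu b-X'^\top p_0\big)_\perp .
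  \label{eq:cand}
\end{equation}
The solution is unique, since $A^\top$ maps $L$ bijectively onto $u^\perp$.
Almost surely, $F$ is optimal if and only if
\[
  p_0+\eta\in F,\qquad y\in\cN_F,\qquad r>0,
\]
and then $\mu=\nu$ and $y^*=y$. Indeed, if $F$ is optimal, the minimizer is
normal to $X^\top F$ and so equals $u/B$, which gives the conditions.
Conversely, they imply $R(Xw)\ge(p_0+\eta)\cdot Xw=\nu$ whenever
$b\cdot w=1$, with equality at $w=u/B$.

\emph{Step 2: its law.} Condition on $A$. The pair $(B,y)$ depends only on the
components of $b$ and of the rows of $X'$ along $\ker A$. Thus $A$, $B$ and
$y$ are independent, $B$ has the law of $|\zeta|$, and $y$ is standard
Gaussian in $L^\perp$. The components in $u^\perp$ are independent of these.
So, given $(A,B,y)$, eq.~(\ref{eq:cand}) makes $\eta$ a centered Gaussian
vector with covariance
\[
  \kappa^2(AA^\top)^{-1},\qquad \kappa^2=\nu^2+|p_0|^2 .
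\]
In any fixed orthonormal basis of $L$, the number $1/[(AA^\top)^{-1}]_{11}$ is
the squared distance in $\R^{n+1}$ from the first row of $A$ to the span of
the other $n-1$ rows. It is therefore a $\chi^2$ variable with two degrees of
freedom. One-dimensional marginals determine a law. Hence, given $(B,y)$, we
may replace $\eta$ by $z/\Lambda$, where $z$ is standard Gaussian in $L$ and
$\Lambda$ is independent of $z$, with
$\Prob(\Lambda>\lambda)=e^{-\lambda^2\kappa^2/2}$.

The set of $\lambda>0$ with $p_0+z/\lambda\in F$ is an interval. We discard
the $z$ for which it is empty, and call its endpoints
$0<\lambda_-(z)\le\lambda_+(z)\le\infty$. The contribution of $F$ is then
\begin{equation}
  \E\Big[f(y)\,e^{-s\nu^2/2}
  \big(e^{-\lambda_-^2\kappa^2/2}-e^{-\lambda_+^2\kappa^2/2}\big);\
  y\in\cN_F,\ r>0\Big],
  \label{eq:twoterms}
\end{equation}
the second term being absent when $\lambda_+=\infty$.

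\emph{Step 3: completing the square.} For $c\ge0$ one has
$\E\,e^{-c^2/2B^2}=e^{-c}$. (The substitution $B\to c/B$ shows that the left
side is minus its own derivative.) Since $\nu=r/B$ and $r=p_0\cdot y>0$,
\begin{align*}
  e^{-|y|^2/2}\ \E_B\,e^{-s\nu^2/2-\lambda^2\kappa^2/2}
  &=e^{-|y|^2/2-\lambda^2|p_0|^2/2-r\sqrt{\lambda^2+s}}\\
  &=e^{-|y+\lambda p_0|^2/2}\ e^{-r\left(\sqrt{\lambda^2+s}-\lambda\right)} .
\end{align*}
In each of the two terms of (\ref{eq:twoterms}) we change variables to
\[
  h=z+y+\lambda_\pm(z)\,p_0 .
\]
For fixed $z$ this is a translation of $y$, and the Gaussian weight becomes
$e^{-|h|^2/2}$. The condition $y\in\cN_F$ now says that
\[
  h/\lambda_\pm=(p_0+z/\lambda_\pm)+y/\lambda_\pm\ \in\ \partial F+\cN_F ,
\]
where $\partial F$ is the relative boundary. In other words, the ray enters
the tile of $F$ at $\lambda_-$, or leaves it at $\lambda_+$, through a wall
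shared with the tile of an $(n-1)$-dimensional face. At that point
$y=y(\lambda_\pm)$ and $r=\rho(\lambda_\pm)$. Each $\lambda_j$ arises in this
way from exactly one $F$, as an entry if $j$ is odd and as an exit if $j$ is
even. Summing over $F$ gives (\ref{eq:main}).
\end{proof}

\begin{corollary}
Suppose that $\rho(\lambda)/T\to\bar\rho(\lambda)$ for each $\lambda$ near
some $\lambda_*>0$, with $\bar\rho$ continuous and positive there. Suppose
also that, for each $\delta>0$, w.h.p.\ the sum in (\ref{eq:main}) has an odd
number of terms, all with $|\lambda_j-\lambda_*|\le\delta$. Then w.h.p.\ there
is a unique optimal portfolio, and
\begin{equation}
  e_N\to e:=\sqrt{\frac{t\,\bar\rho(\lambda_*)}{\lambda_*}},\qquad
  q_K\to\frac1{\lambda_*\,e}.
  \label{eq:limit}
\end{equation}
\end{corollary}

\begin{proof}
Use (\ref{eq:main}) first with $s=0$ and $f=\mathbf 1\{R>cT\}$. Use it again
with $f=1$, subtracting the case $s=\theta/N$ from the case $s=0$. Both times
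we get an alternating sum whose terms lie in $[0,1]$ and are nonincreasing in
$j$, because $\rho(\lambda)$ and $\sqrt{\lambda^2+s}-\lambda$ are
nonincreasing. Such a sum lies in $[0,1]$. If its length is odd, it lies
between its last and first terms. By the monotonicity of $\rho$ we have
$\rho(\lambda_j)/T\to\bar\rho(\lambda_*)$ uniformly over the terms. Bounded
convergence gives, for $c\ne\bar\rho(\lambda_*)$ and $\theta>0$,
\begin{align*}
  \Prob\big(\mu>0,\ R(y^*)>cT\big)&\to\mathbf 1\{\bar\rho(\lambda_*)>c\},\\
  \E\big[1-\exp(-\theta\mu^2/2N);\ \mu>0\big]
  &\to1-\exp\big(-\theta t\bar\rho(\lambda_*)/2\lambda_*\big).
\end{align*}
So $\mu>0$ w.h.p., $R(y^*)/T\to\bar\rho(\lambda_*)$ and
$\mu^2/N\to t\bar\rho(\lambda_*)/\lambda_*$. Insert these limits and
$|b|^2/N\to1$ in (\ref{eq:dict}).
\end{proof}

It remains to compute $d$ and $\rho$. They will be expressed through averages
$T^{-1}\sum_\tau\psi(\sigma_\tau,h_\tau)$, where $\psi(\sigma,x)$ is either an
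indicator or a function controlled by
\begin{equation}
  (\sigma|x|-v-\lambda\sigma^2)^+\le|v|+\frac{x^2}{4\lambda}.
  \label{eq:dom}
\end{equation}
Such an average has variance $O(1/T)$. In each case the Gaussian mean of
$\psi$ is a bounded continuous function of $\sigma$, so the average tends to
$\E\,\psi(\sigma,\zeta)$. This is the only law of large numbers we need.

\section{Exact analysis: Absolute deviation \label{sect:AD}}

Here $R(y)=\sum_\tau\sigma_\tau|y_\tau|$, and $C$ is the box
$\prod_\tau[-\sigma_\tau,\sigma_\tau]$. Projection on a box acts coordinate by
coordinate:
\[
  y_\tau(\lambda)=\operatorname{sign}(h_\tau)\,(|h_\tau|-\lambda\sigma_\tau)^+,
  \qquad d(\lambda)=\#\{\tau:\ |h_\tau|<\lambda\sigma_\tau\}.
\]
For $T\ge N$ the sum in (\ref{eq:main}) has exactly one term, and $\lambda_1$
is the $n$-th smallest of the numbers $|h_\tau|/\sigma_\tau$. Taking $s=0$
shows that $y^*$ has the law of $y(\lambda_1)$, as announced in the
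introduction. The law of large numbers gives
\[
  \frac{d(\lambda)}T\to\Prob(|\zeta|<\lambda\sigma),\qquad
  \frac{\rho(\lambda)}T\to\bar\rho(\lambda)
  =\E(\sigma|\zeta|-\lambda\sigma^2)^+>0 .
\]
The first limit increases strictly and continuously from $0$ to $1$. So for
$t>1$, $\lambda_1$ tends to the root $\lambda_*$ of
$\Prob(|\zeta|<\lambda_*\sigma)=1/t$, and the Corollary applies. If instead
$T\le N-2$, the kernel of $X$ a.s.\ contains a whole line of portfolios. We
have proved the following.

\begin{theorem}\label{thm:AD}
If $t>1$, define $q$ and $\Delta$ by
\[
  \frac1t=\E\operatorname{erf}\frac{\sigma}{\sqrt{2q}},\qquad
  \frac1{\Delta^2}=t\,\E\big(\sqrt q\,\sigma|\zeta|-\sigma^2\big)^+ .
\]
Then $e_N\to1/\Delta$ and $q_K\to\sqrt q\,\Delta$. If $t<1$, then for large
$N$, a.s., $e_N=0$ and the optimal portfolios form an unbounded set.
\end{theorem}

Here $q=\lambda_*^{-2}$ is the parameter $q_0'$ of ref.~\onlinecite{CM}. Take
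$\sigma\equiv1$ and put $\delta=1-1/t=1-\operatorname{erf}(1/\sqrt{2q})$. Then
\[
  \frac1{\Delta^2}=t\Big(\frac{2\varphi(\lambda_*)}{\lambda_*}-\delta\Big)
  =2t\left[\frac{\delta}{2}\,q+\sqrt{\frac q{2\pi}}\,\exp\Big(-\frac1{2q}\Big)
  -\frac{1+q}2\,\delta\right],
\]
which is the saddle point equation found there. The mean of $e_N$ converges
too, since $e_N$ lies between $0$ and the cost of the uniform portfolio, which
is bounded in $L^2$.

The critical behavior follows from the Gaussian tail expansion
$\delta=2\varphi(\lambda_*)(\lambda_*^{-1}-\lambda_*^{-3}+O(\lambda_*^{-5}))$.
With $\ell=\log(1/\delta)$, it gives $\lambda_*^2=2\ell-\log\ell+O(1)$ and
$\Delta^{-2}=\delta\lambda_*^{-2}(1+O(1/\ell))$. Hence, as $t\downarrow1$,
\[
  \frac1\Delta=\sqrt{\frac{\delta}{2\ell}}
  \left(1+\frac{\log\ell}{4\ell}+O(1/\ell)\right),
  \qquad \sqrt q\,\Delta\sim\delta^{-1/2}.
\]
This agrees with ref.~\onlinecite{CM}; the constant written there inside the
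double logarithm falls within the error term.

The limit of $q_K$ always exceeds $\delta^{-1/2}$, its value for variance
minimization. To see this, let $\bar\zeta$ be $\zeta$ clipped to
$[-\lambda_*,\lambda_*]$. Integration by parts gives
$1/t=\E\,\zeta\bar\zeta=\lambda_*\bar\rho(\lambda_*)+\E\,\bar\zeta^2$, and
Cauchy--Schwarz gives $\E\,\bar\zeta^2>1/t^2$. Therefore
$1/(q\Delta^2)=t\lambda_*\bar\rho(\lambda_*)<\delta$.

\section{Expected shortfall \label{sect:ES}}

\subsection{The minimization problem}

Fix $0<\beta<1$. The cost function of Rockafellar and Uryasev~\cite{RU} is
\[
  R(y)=\min_v\Big\{(1-\beta)Tv+\sum_\tau(\sigma_\tau y_\tau-v)^+\Big\}.
\]
By linear programming duality it corresponds to the polytope
\[
  C=\Big\{(\sigma_\tau\pi_\tau)_\tau:\ 0\le\pi_\tau\le1,\
  \sum_\tau\pi_\tau=(1-\beta)T\Big\},
\]
which has dimension $T-1$ and does not contain $0$.

Let $g(x;c)$ equal $0$ for $x\ge0$, $x^2$ for $-c\le x<0$, and $-2cx-c^2$ for
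$x<-c$. The replica functional of ref.~\onlinecite{CM}, with the time average
replaced by its limit, is
\[
  \tilde\eps(v,q)=t(1-\beta)v-\frac q2
  +\frac t2\,\E\,g\big(v/\sigma+\sqrt q\,\zeta;\ \sigma\big),
  \qquad v\in\R,\ q>0 .
\]
The prediction is that the problem has a finite solution when
$\tilde\eps\ge0$ at a stationary point, and that the cost is then
$\inf_{\Delta>0}[1/(2\Delta)+\Delta\tilde\eps\,]=\sqrt{2\tilde\eps}$. (The
minimum over $v$ and $q$ written in ref.~\onlinecite{CM} must be read as the
stationarity condition imposed there, since $\tilde\eps\to-\infty$ as
$q\to\infty$.)

\subsection{The scalar solution}

The projection of $h/\lambda$ on $C$ has $\pi_\tau$ equal to
$(\sigma_\tau h_\tau-v)/(\lambda\sigma_\tau^2)$ clipped to $[0,1]$, where
$v=v_T(\lambda)$ is a Lagrange multiplier for the constraint on
$\sum_\tau\pi_\tau$. Let $H_T(v,\lambda)$ be the fraction of times $\tau$ with
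$\sigma_\tau h_\tau>v+\lambda\sigma_\tau^2$. Then, at $v=v_T(\lambda)$,
\begin{align*}
  1-\beta&=\int_0^1H_T(v,a\lambda)\,da,\\
  d(\lambda)&=\big(\#\{\tau:\ v<\sigma_\tau h_\tau<v+\lambda\sigma_\tau^2\}
  -1\big)^+,\\
  \rho(\lambda)&=(1-\beta)Tv
  +\sum_\tau(\sigma_\tau h_\tau-v-\lambda\sigma_\tau^2)^+ .
\end{align*}
The limit of $H_T$ is $H(v,\lambda)=\Prob(\sigma\zeta>v+\lambda\sigma^2)$,
which is continuous and decreases strictly in $v$ from $1$ to $0$. We can
therefore define continuous functions $v(\lambda)$ and $D(\lambda)$ on
$[0,\infty)$, and $\bar\rho(\lambda)$ on $(0,\infty)$, by
\begin{align}
  1-\beta&=\int_0^1H(v(\lambda),a\lambda)\,da,\label{eq:v}\\
  D(\lambda)&=H(v(\lambda),0)-H(v(\lambda),\lambda),\nonumber\\
  \bar\rho(\lambda)&=(1-\beta)v(\lambda)
  +\E\big(\sigma\zeta-v(\lambda)-\lambda\sigma^2\big)^+ .\nonumber
\end{align}
Since $H_T$ is monotone in each variable and $H$ is continuous, $H_T\to H$
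uniformly on compact sets. The same holds if $>$ is replaced by $\ge$ in the
definition of $H_T$. Evaluating the constraint at $v(\lambda)\pm\delta$ shows
that $v_T\to v$ uniformly on bounded intervals. Consequently
\begin{equation}
  d/T\to D\ \text{ uniformly on bounded intervals},\qquad
  \rho/T\to\bar\rho\ \text{ pointwise}.
  \label{eq:lln}
\end{equation}
For the second limit we used that the expression for $\rho/T$ is $1$-Lipschitz
in $v$.

The function $\bar\rho$ is nonincreasing because $\rho$ is, and it changes
sign. At one end, Fatou's lemma gives
$\bar\rho(0^+)\ge\E\,\sigma\varphi(v(0)/\sigma)>0$. For the other end, choose
$\sigma_0>0$ so that, for large $T$, fewer than $(1-\beta)T/2$ volatilities
are below $\sigma_0$. Every $p\in C$ then has
$\sum_\tau p_\tau\ge\sigma_0(1-\beta)T/2$, so $|p|^2\ge cT$ with $c>0$ fixed.
Hence
$\rho=p\cdot h-\lambda|p|^2\le|h|^2/(2\lambda)-\lambda cT/2$, and
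$\bar\rho<0$ for large $\lambda$. We define
\begin{equation}
  \lambda_c=\text{the largest zero of }\bar\rho,\qquad
  \alpha_c=D(\lambda_c).
  \label{eq:crit}
\end{equation}
The number $\alpha_c$ depends only on $\beta$ and on the law of $\sigma$.

To recognize the replica functional, note that $g$ is homogeneous of degree
two. Thus
\[
  \tilde\eps\Big(\frac v\lambda,\frac1{\lambda^2}\Big)
  =\frac{tM(v,\lambda)-1/2}{\lambda^2},\qquad
  M(v,\lambda)=(1-\beta)\lambda v
  +\tfrac12\E\,g(v/\sigma+\zeta;\lambda\sigma).
\]
We may differentiate under the expectation, by (\ref{eq:dom}), and find
\begin{align*}
  \partial_vM&=\lambda\Big(1-\beta-\int_0^1H(v,a\lambda)\,da\Big),\\
  \partial_\lambda M&=(1-\beta)v+\E(\sigma\zeta-v-\lambda\sigma^2)^+,\\
  2M-v\,\partial_vM-\lambda\,\partial_\lambda M
  &=\tfrac12\E\,\zeta\,\partial_xg=\tfrac12\E\,\partial_x^2g
  =H(v,0)-H(v,\lambda).
\end{align*}
The last line is Euler's relation followed by Gaussian integration by parts.
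So $v(\lambda)$ is the only stationary point of $M(\cdot,\lambda)$, and it is
the minimum. The minimal value $m(\lambda)$ satisfies
\begin{equation}
  m'=\bar\rho,\qquad D=2m-\lambda\bar\rho .
  \label{eq:m}
\end{equation}

Two facts follow. First, the derivative of $(tm-1/2)/\lambda^2$ is
$(1-tD)/\lambda^3$. The stationary points of $\tilde\eps$ therefore correspond
to the solutions of
\begin{equation}
  D(\lambda)=\frac1t,\qquad\text{and at such a point}\qquad
  q=\frac1{\lambda^2},\quad 2\tilde\eps=\frac{t\bar\rho(\lambda)}\lambda .
  \label{eq:stat}
\end{equation}
In particular $\tilde\eps\ge0$ there if and only if $\lambda\le\lambda_c$.
Second, since $\bar\rho$ is nonincreasing, (\ref{eq:m}) gives
\[
  D(\lambda')-D(\lambda)\ge(\lambda'-\lambda)\,\bar\rho(\lambda')
  \qquad(\lambda<\lambda').
\]
So $D$ increases strictly from $0$ to $\alpha_c$ on the interval where
$\bar\rho>0$. By (\ref{eq:m}) it equals $\alpha_c$ wherever $\bar\rho=0$.

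\subsection{Results}

\begin{theorem}\label{thm:ES}
The threshold (\ref{eq:crit}) satisfies $\beta-\frac12\le\alpha_c\le\frac12$.
\begin{enumerate}
\item[(i)] If $1/t<\alpha_c$, then $\tilde\eps$ has exactly one stationary
point $(v,q)$ with $\tilde\eps\ge0$, and $\tilde\eps>0$ there. Put
$\Delta=(2\tilde\eps)^{-1/2}$. There is w.h.p.\ a unique optimal portfolio,
and
\[
  e_N\to\frac1{2\Delta}+\Delta\tilde\eps=\sqrt{2\tilde\eps},\qquad
  q_K\to\sqrt q\,\Delta .
\]
\item[(ii)] If $1/t>\alpha_c$, then $\tilde\eps$ has no stationary point with
$\tilde\eps\ge0$, and w.h.p.\ $e_N=-\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have
$\alpha_c=2m(\lambda_c)\le2M(0,\lambda_c)\le\E[\zeta^2;\zeta<0]=\frac12$. The
equation $\bar\rho(\lambda_c)=0$ forces $v(\lambda_c)\le0$, so that
$H(v(\lambda_c),0)\ge\frac12$. By (\ref{eq:v}),
$H(v(\lambda_c),\lambda_c)\le1-\beta$. This gives the lower bound.

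(i) The equation $D=1/t$ has exactly one root $\lambda_*$ in $(0,\lambda_c]$,
and $\bar\rho(\lambda_*)>0$. By continuity there is $\lambda'>\lambda_c$ with
$D>1/t$ on $(\lambda_*,\lambda']$. For small $\delta>0$, (\ref{eq:lln}) shows
that w.h.p.
\[
  d<n\ \text{ on }(0,\lambda_*-\delta],\qquad
  d>n\ \text{ on }[\lambda_*+\delta,\lambda'],\qquad
  \rho(\lambda_*+\delta)>0>\rho(\lambda').
\]
The terms of (\ref{eq:main}) are then exactly the passages within $\delta$ of
$\lambda_*$, and their number is odd. The Corollary applies, and
(\ref{eq:stat}) turns (\ref{eq:limit}) into the stated limits.

(ii) Now $D<1/t$ on $[0,\lambda']$ for some $\lambda'>\lambda_c$, which proves
the first claim. Adding assets preserves unboundedness and
$\alpha_c\le\frac12$, so we may assume $t>1$, and hence $N\le\dim C$. By
(\ref{eq:lln}), w.h.p.\ $d<n$ on $(0,\lambda']$ and $\rho(\lambda')<0$. The
sum in (\ref{eq:main}) is then empty. For $f=1$ and $s=0$ that sum is always
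$0$ or $1$, so $\Prob(\mu>0)\to0$. We conclude by (\ref{eq:feas}).
\end{proof}

The bounds on $\alpha_c$ show that the threshold tends to $1/2$ as
$\beta\to1$, uniformly in the law of the volatility. This independence of the
volatility was seen numerically in ref.~\onlinecite{CM}.

The maximal loss $R(y)=\max_\tau\sigma_\tau y_\tau$ can also be treated
directly. Its polytope is given by $\pi_\tau\ge0$ and $\sum_\tau\pi_\tau=1$.
The projection has $\pi_\tau=(\sigma_\tau h_\tau-v)^+/(\lambda\sigma_\tau^2)$,
and $\rho(\lambda)=v$ decreases from $\max_\tau\sigma_\tau h_\tau$ to
$-\infty$. There is a single passage, at which $v$ is the $N$-th largest of
the $\sigma_\tau h_\tau$. For $2\le N<T$, the identity (\ref{eq:main}) thus
gives
\[
  \Prob(\mu>0)=2^{-T}\sum_{k\ge N}\binom Tk .
\]
Together with (\ref{eq:feas}), this puts the transition at $N/T=1/2$ for every
volatility sequence. That value also follows from the classical counting of
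Wendel and Cover~\cite{wendel}; see refs.~\onlinecite{KPN,PKE}.

\section{Conclusions \label{sect:conclu}}

The formulas of Ciliberti and M\'ezard for absolute deviation, expected
shortfall and maximal loss all follow from one identity at finite size. The
identity also explains their form. The saddle point equation in $q$ says that
the optimal face has dimension $N-1$, the equation in $v$ is the constraint
defining $C$, and the feasibility condition $\tilde\eps\ge0$ says that the
risk $\rho$ is still nonnegative when that dimension is reached.

We make no claim about what happens exactly on the critical line. Nor do we
address the numerical comparison, in ref.~\onlinecite{CM}, between the phase
boundaries of particular volatility models at fixed $\beta<1$; each boundary
is given by (\ref{eq:crit}). The argument needs conditionally Gaussian returns
and a risk measure that is a maximum of finitely many linear forms. Gaussian
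comparison covers more general convex problems, but within this class it can
be replaced by a change of variables.

\begin{thebibliography}{99}

\bibitem{marko} H. Markowitz, J. Finance \textbf{7}, 77 (1952).

\bibitem{KPN} I. Kondor, S. Pafka and G. Nagy, \emph{Noise sensitivity of
portfolio selection under various risk measures}, arXiv:physics/0611027.

\bibitem{CM} S. Ciliberti and M. M\'ezard, \emph{Risk minimization through
portfolio replication}, arXiv:physics/0608035.

\bibitem{CKM} S. Ciliberti, I. Kondor and M. M\'ezard, \emph{On the
feasibility of portfolio optimization under expected shortfall},
arXiv:physics/0606015.

\bibitem{TAH} C. Thrampoulidis, E. Abbasi and B. Hassibi, \emph{Precise error
analysis of regularized M-estimators in high-dimensions}, arXiv:1601.06233.

\bibitem{BK} P. C. Bellec and T. Koriyama, \emph{Existence of solutions to the
nonlinear equations characterizing the precise error of M-estimators},
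arXiv:2312.13254.

\bibitem{gordon} Y. Gordon, Israel J. Math. \textbf{50}, 265 (1985).

\bibitem{stojnic} M. Stojnic, \emph{Regularly random duality},
arXiv:1303.7295.

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Inf.
Inference \textbf{3}, 224 (2014).

\bibitem{EK} N. El Karoui, \emph{Asymptotic behavior of unregularized and
ridge-regularized high-dimensional robust regression estimators: rigorous
results}, arXiv:1311.2445.

\bibitem{DM} D. Donoho and A. Montanari, \emph{High dimensional robust
M-estimation: asymptotic variance via approximate message passing},
arXiv:1310.7320.

\bibitem{AMS} K. Asgari, A. Montanari and B. Saeed, \emph{Local minima of the
empirical risk in high dimension: general theorems and convex examples},
arXiv:2502.01953.

\bibitem{KB} R. Koenker and G. Bassett, Econometrica \textbf{46}, 33 (1978).

\bibitem{AS} F. Affentranger and R. Schneider, Discrete Comput. Geom.
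\textbf{7}, 219 (1992).

\bibitem{moreau} J.-J. Moreau, Bull. Soc. Math. France \textbf{93}, 273
(1965).

\bibitem{EKBBLY} N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, Proc.
Natl. Acad. Sci. USA \textbf{110}, 14557 (2013).

\bibitem{RU} R. T. Rockafellar and S. Uryasev, J. Risk \textbf{2}, 21 (2000).

\bibitem{wendel} J. G. Wendel, Math. Scand. \textbf{11}, 109 (1962);
T. M. Cover, IEEE Trans. Electron. Comput. \textbf{EC-14}, 326 (1965).

\bibitem{PKE} A. Pr\"user, I. Kondor and A. Engel, \emph{Aspects of a phase
transition in high-dimensional random geometry}, arXiv:2105.04395.

\end{thebibliography}

\end{document}
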